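# Logarithmic Sobolev constant for continuous spin systems with a unique ground state at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real spins on the $d$-dimensional discrete torus, with a polynomial one-site potential and a finite-range interaction having bounded second derivatives. We assume that the energy has a constant ground state and grows at least quadratically away from it. At low temperature $\varepsilon$, the logarithmic Sobolev constant is then at least $\exp[-(\Gamma+\delta)/\varepsilon]$, uniformly over all large tori (Theorem 1.1). Here $\delta>0$ is arbitrary and $\Gamma<\infty$ is the largest energy barrier of the infinite system. The interaction need not be weak, convex or ferromagnetic. For the ferromagnetic quartic model with two wells of unequal depth, $\Gamma$ is the nucleation barrier. For all but countably many values of the field, it is the exact exponent of the infimum over large tori, both of the spectral gap and of the logarithmic Sobolev constant (Theorem 1.2).

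## 1. Introduction

For $d\mu_U=e^{-U}dx/Z$ and $D(f)=\int|\nabla f|^2d\mu_U$, let $\lambda_1(U)$ and $\sigma(U)$ be the best constants in
$$\lambda_1(U)\operatorname{Var}_{\mu_U}(f)\le D(f),\qquad \sigma(U)\operatorname{Ent}_{\mu_U}(f^2)\le 2D(f).$$
One always has $\lambda_1\ge\sigma$. For one spin with potential $x^4-\beta_1x^2+\beta_2x$, Chen [1; Proposition 1.4] proved that the infima of both constants over $\beta_2$ have order $\exp[-\beta_1^2/4+O(\log\beta_1)]$. The exponent is the height of the barrier between the wells. His lattice estimates [1; Theorem 6.3, Remark 6.4] require the coupling to vanish as $\beta_1\to\infty$. We ask what happens when the coupling energy is comparable to the barrier, so that spins have to leave a well collectively.

Let $T_L=(\mathbb Z/L\mathbb Z)^d$, $d\ge1$, with the supremum distance. Fix $r\ge1$ and put
$$H(x)=\sum_i\big[u(x_i)+\Phi(x_{i+k}:|k|\le r)\big],\qquad U_L^\varepsilon=H/\varepsilon\ \text{ on }\mathbb R^{T_L}.\tag{1.1}$$
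We write $\mathbf m$ for the configuration identically equal to $m$, and make two assumptions.

**(H1)** $u$ is a polynomial of even degree $n\ge4$ with positive leading coefficient, and $\Phi\in C^3$ has bounded second derivatives.

**(H2)** There are $m\in\mathbb R$ and $c_0>0$ such that $H(x)-H(\mathbf m)\ge c_0\sum_i(x_i-m)^2$ for all large $L$ and all $x\in\mathbb R^{T_L}$.

Condition (H2) is a Peierls condition for a single ground state. It holds, for instance, if $u$ has a unique and nondegenerate global minimum at $m$, and $\Phi$ is minimal at $\mathbf m$. It permits exponentially many local minima.

Let $x\in\mathbb R^{\mathbb Z^d}$ be bounded. By a *path* we mean a continuous family $(v_t)_{0\le t\le1}$, supported in a fixed finite set, with $v_0=0$. The difference $H(x+v_t)-H(x)$ is then a finite sum. Define
$$\Gamma(x)=\inf_{v:\,H(x+v_1)<H(x)}\ \max_t\,[H(x+v_t)-H(x)],\qquad \Gamma=\sup_{x\ne\mathbf m\ \text{bounded}}\Gamma(x).\tag{1.2}$$
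Thus $\Gamma(x)$ is the stability level of $x$, in the terminology of [2].

**Theorem 1.1.** *Assume (H1) and (H2). Then $\Gamma<\infty$, and for every $\delta>0$ there are $L_0$ and $\varepsilon_0>0$ such that*
$$\lambda_1(U_L^\varepsilon)\ge\sigma(U_L^\varepsilon)\ge\exp[-(\Gamma+\delta)/\varepsilon]\qquad\text{for all }L\ge L_0,\ \varepsilon\le\varepsilon_0 .$$

The threshold $\varepsilon_0$ does not depend on $L$. Hence the inequality passes to every infinite-volume limit of the measures.

For the quartic model, take
$$H(x)=\sum_i\Big[\frac{(x_i^2-1)^2}4-hx_i\Big]+\frac\kappa2\sum_{\langle ij\rangle}(x_i-x_j)^2,\qquad \kappa>0,\quad 0<h<\frac2{3\sqrt3}.\tag{1.3}$$
The one-site potential has critical points $m_-<m_0<m_+$, and (H1), (H2) hold with $m=m_+$. After multiplying the spins by $\sqrt{\beta_1/2}$, this is the model of [1] with interaction $J\sum(x_i-x_j)^2$, where $\varepsilon=\beta_1^{-2}$, $J=\kappa\beta_1$ and $\beta_2=-\sqrt2\,h\beta_1^{3/2}$. Let $\Gamma_h=\Gamma(\mathbf m_-)$ be the barrier for nucleation out of the metastable phase.

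**Theorem 1.2.** *Consider (1.3), with any $d\ge1$ and $\kappa>0$. Then $\Gamma=\Gamma_h>0$, and $\Gamma_h$ is non-increasing in $h$. Suppose that $h$ is a point of right continuity, which excludes at most countably many values. Then for every $\delta>0$, every sufficiently large $L_0$, and all $\varepsilon\le\varepsilon_0(\delta,L_0)$,*
$$\exp[-(\Gamma_h-\delta)/\varepsilon]\ge\inf_{L\ge L_0}\lambda_1(U_L^\varepsilon)\ge\inf_{L\ge L_0}\sigma(U_L^\varepsilon)\ge\exp[-(\Gamma_h+\delta)/\varepsilon].$$

In fixed dimension, the relation between these constants and energy barriers is classical; see Holley, Kusuoka and Stroock [3], and Menz and Schlichting [4]. Di Gesù and Le Peutrec [5] obtained estimates uniform in the number of particles, in a scaling that corresponds to a continuum system of fixed length. Brooks and Di Gesù [6] also keep the length fixed.

The criteria in [1], [7]–[9] are uniform in the volume, but also in the domain and the boundary condition. That stronger conclusion can fail under our assumptions (Remark 6.1). The bound of Bauerschmidt and Dagallier [10] uses the zero-field susceptibility, which is unbounded at low temperature when $d\ge2$. For weak coupling and a unique global minimum, Bach and Møller [11] proved decay of correlations at low temperature by means of a deformed Witten Laplacian. For attractive systems with finite spin space, Martinelli and Olivieri [12] derived exponential ergodicity from weak mixing and treated the Ising model at low temperature in a field. We know of no earlier result giving even a positive volume-independent constant in the generality of Theorem 1.1.

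The proof borrows the separation of small and large fields from cluster expansions, positive bond variables in the manner of Edwards and Sokal [13], and the martingale decomposition of entropy used by Lu and Yau [14]. It bounds the entropy by the cost of erasing whole clusters of defects; dynamics of this kind appear in [15]. The main step is to bound that cost by $e^{(\Gamma+o(1))/\varepsilon}D(f)$ plus a small multiple of itself. This uses a single energy-lowering move, however large the cluster is.

Section 2 constructs these moves, and Section 3 turns them into a local inequality. Section 4 describes the clusters. Theorems 1.1 and 1.2 are proved in Sections 5 and 6.

## 2. Energy barriers

In Sections 2–5 we normalize $m=0$ and $u(0)=\Phi(0)=0$, and fix $\delta>0$. Positive constants $c,C$ may depend on $H$ and $\delta$, but not on $\varepsilon$ or $L$. All statements are for small $\varepsilon$, uniformly in $L\ge L_0$. We write $B(j,t)$ for the closed ball of radius $t$ about the site $j$, and $|x|$ for the Euclidean norm of a configuration. Put
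$$\ell=\lceil\log^2(1/\varepsilon)\rceil .$$
Then $e^{-c\ell}$ is smaller than any power of $\varepsilon$, while $\ell^C$ is smaller than any positive power of $1/\varepsilon$. By (H2), $\nabla H(0)=0$ and
$$A:=\operatorname{Hess}(H)(0)\ge2c_0\,\mathrm{Id}.$$
Condition (H2) also applies to finitely supported configurations on $\mathbb Z^d$.

**Lemma 2.1.** *There are $R>1$ and $\varrho,\theta,c\in(0,1)$ with the following properties, on $\mathbb Z^d$ and on all large tori.*

1. *If $|x_i|>R$ and $|x_k|\le2|x_i|$ on $B(i,2r)$, then $\operatorname{sgn}(x_i)\,\partial_iH(x+te_i)\ge c|x_i|^{n-1}$ for $|t|\le1$.*
2. *Put $s_k=\sum_{i\in B(j,4rk)}x_i^2$ and $B=B(j,4rk+2r)$. If $0<s_{k+1}\le(1+\theta)s_k$, then $H(x1_{B^c})<H(x)$. If also $|x_i|<\varrho$ on $B(j,4r(k+1))$, then $\sum_{i\in B}(\partial_iH(x))^2\ge cx_j^2$.*

*Proof.* In (1), the interaction contributes at most $C(1+|x_i|)$ to the derivative, and $u'$ dominates it.

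For (2), use $|\Phi(a+b)-\Phi(a)-\Phi(b)|\le C|a||b|$ for the terms meeting both $B$ and $B^c$. For small $\theta$ this gives
$$H(x)-H(x1_{B^c})\ge H(x1_B)-C(s_{k+1}-s_k)\ge c_0s_k/2 .$$
If $\varrho$ is small, the Hessian in the variables of $B$ is within $c_0$ of the corresponding block of $A$, along the segment from $x$ to $x1_{B^c}$. By convexity, $\langle\nabla H(x),x1_B\rangle\ge c_0s_k/2$. Since $|x1_B|^2\le2s_k$ and $s_k\ge x_j^2$, the last assertion follows. ∎

Starting from a site with $|x_i|>R$, we can search for a site as in (1). As long as it is possible, jump to a site within distance $2r$ at which $|x|$ is more than twice as large.

Let $\mathcal K=\{x\in[-R,R]^{\mathbb Z^d}:|x_0|\ge\varrho\}$. This set is compact in the product topology.

**Lemma 2.2.** *We have $\Gamma<\infty$. There are $c>0$ and a finite family $\mathcal P$ of piecewise linear paths such that every $x\in\mathcal K$ admits $v\in\mathcal P$ with*
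$$\max_t\,[H(x+v_t)-H(x)]\le\Gamma+\delta,\qquad H(x+v_1)-H(x)\le-c .$$

*Proof.* Let $x$ be bounded, with $x_j\neq0$. The numbers $s_k$ grow at most polynomially, so Lemma 2.1(2) applies for some $k$. Hence $\Gamma(x)<\infty$.

For each $x\in\mathcal K$, choose a piecewise linear path of height less than $\Gamma(x)+\delta$ which lowers the energy by more than some $c_x>0$. The same two bounds hold for this path on a neighborhood of $x$. A finite subcover gives $\mathcal P$ and $c$, and shows that $\Gamma(\cdot)$ is bounded on $\mathcal K$.

Suppose that a bounded $x\ne0$ has no translate in $\mathcal K$. Then either $\sup_i|x_i|>R$, in which case the search terminates, or $|x_i|<\varrho$ for all $i$. In both cases Lemma 2.1 gives $\nabla H(x)\ne0$, so $\Gamma(x)=0$. ∎

We add to $\mathcal P$ the two *short paths* $v_t=\pm t\varepsilon^{0.45}e_0$. We take $L_0$ so large that (H2) holds for $L\ge L_0$, and that a fixed ball containing the $2r$-neighborhoods of all supports embeds in $T_L$.

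**Lemma 2.3.** *Let $x\in\mathbb R^{T_L}$. Suppose that $|x_j|\ge\varepsilon^{0.41}$, and that $|x_k|\le\varepsilon^{-2}(1+|x_j|)$ on $B(j,\ell)$. Then some translate $v$ of a path in $\mathcal P$ is supported in $B(j,\ell)$ and has the following properties.*

1. *If $|x_j|\le R$, then $H(x+v_t)-H(x)$ is at most $\Gamma+\delta$ for all $t$, and at most $-\varepsilon^{0.9}$ for $t=1$.*
2. *If $|x_j|>R$, then $v$ is short and $H(x+v_t)-H(x)\le-c|v_t||x_j|^{n-1}$.*

*Proof.* (a) Suppose that $|x|>R$ somewhere in $B(j,\ell/2)$. Start the search there, and start it at $j$ if $|x_j|>R$. By the upper bound on $x$, it ends after $O(\log(1/\varepsilon))$ jumps, at a site with $|x_i|\ge R\vee|x_j|$. By Lemma 2.1(1), a short path at $i$ has the required property.

(b) Suppose that $|x|\le R$ on $B(j,\ell/2)$, and that $|x_i|\ge\varrho$ for some $i\in B(j,\ell/4)$. Apply Lemma 2.2 at $i$, to the restriction of $x$ to the fixed ball above, extended by zero.

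(c) Otherwise, $|x|<\varrho$ on $B(j,\ell/4)$. We have $s_0\ge\varepsilon$, and $s_k\le\ell^d$ as long as $4rk\le\ell/4$. Hence Lemma 2.1(2) applies with some $k=O(\log(1/\varepsilon))$. It gives a site $i\in B(j,\ell/4)$ with $|\partial_iH(x)|\ge\varepsilon^{0.43}$. Along the downhill short path at $i$, the energy changes by at most $-t\varepsilon^{0.88}+Ct^2\varepsilon^{0.9}\le-t\varepsilon^{0.9}$. ∎

## 3. Change of variables. A local inequality

The small fluctuations about the ground state may be strongly coupled. We first make them almost independent, by a linear map of range $O(\ell)$.

The matrix $A$ has range $2r$, and its spectrum lies in a fixed interval $[2c_0,C_0]$. Expand $A^{-1/2}$ and $A^{1/2}$ in powers of $\mathrm{Id}-A/C_0$, and truncate at degree $\lfloor\ell/(6r)\rfloor$. This gives commuting symmetric matrices $S$ and $\widetilde S$ of range at most $\ell/3$, with
$$\|SAS-\mathrm{Id}\|+\|S\widetilde S-\mathrm{Id}\|\le e^{-c\ell},\qquad\|S\|+\|S^{-1}\|+\|\widetilde S\|\le C.\tag{3.1}$$
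Put $x=Sy$, $G(y)=H(Sy)$ and $d\nu=e^{-G/\varepsilon}dy/Z$. Since $\|S\|\le C$, it suffices to prove Theorem 1.1 for $\nu$. By (H2), $G(y)\ge c|y|^2$.

Let $R_j(x)$ be the $j$th summand of (1.1) minus its Taylor polynomial of degree two at zero. Then
$$G(y)=\tfrac12|y|^2+\sum_jV_j(y),\qquad V_j(y)=R_j(Sy)+\tfrac12y_j\big((SAS-\mathrm{Id})y\big)_j .$$
The function $V_j$ vanishes at zero and depends only on the spins in $Q_j:=B(j,\ell)$. Set
$$q=|Q_j|,\qquad\eta=\varepsilon^{2/5},\qquad p=\varepsilon^{1/6}.$$
Call the site $i$ *large* if $|y_i|>\eta$. If $Q_j$ contains no large site, then
$$|V_j|\le\ell^C\eta^3\le p\varepsilon/4,\qquad|\partial_iV_j|\le1 .\tag{3.2}$$

**Proposition 3.1.** *Let $B=B(j,5\ell)$, $B^+=B(j,7\ell)$ and $|i-j|\le2\ell$. Let $\nu_B$ be the conditional law of $y_B$, given arbitrary values of the other spins. For every bounded $\varphi\in C^1(\mathbb R^B)$,*
$$\int_{|y_i|>\eta}(1+|y_i|)\varphi^2d\nu_B\le e^{(\Gamma+3\delta)/\varepsilon}\int|\nabla\varphi|^2d\nu_B+\varepsilon\int\Big(1+\sum_{k\in B^+}|y_k|\Big)\varphi^2d\nu_B .$$

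*Proof.* Write $M(y)=1+|y_i|$. The region where $M\le\varepsilon\sum_{B^+}|y_k|$ is accounted for by the last term. It remains to integrate over
$$\Omega=\Big\{|y_i|>\eta,\ \sum_{k\in B^+}|y_k|<M(y)/\varepsilon\Big\}.$$

(a) Let $y\in\Omega$ and $x=Sy$. By (3.1),
$$|y_i-(\widetilde Sx)_i|\le e^{-c\ell}M/\varepsilon\le|y_i|/2 .$$
Hence some $k\in B(i,\ell/3)$ satisfies $|x_k|\ge\varepsilon^{0.01}|y_i|$. In particular, $M\le\varepsilon^{-0.01}(1+|x_k|)$. All coordinates of $x$ in $B$ are bounded by $CM/\varepsilon$. So Lemma 2.3 applies at $k$ and gives a path $v$.

Put $\tilde v=\widetilde Sv$, which is supported in $B$. The vector $S\tilde v_t-v_t$ is supported in $B(i,2\ell)$ and has norm at most $e^{-c\ell}|v_t|$. Therefore
$$|G(y+\tilde v_t)-H(x+v_t)|\le e^{-c\ell}\varepsilon^{-C}|v_t|(1+|x_k|)^{n-1}.$$
If $|x_k|\le R$, this error is smaller than any power of $\varepsilon$, and $M\le C\varepsilon^{-0.01}$. If $|x_k|>R$, it is at most half the gain in Lemma 2.3(2). In both cases,
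$$G(y+\tilde v_t)-G(y)\le(\Gamma+2\delta)1_{\{t<1\}}-t\varepsilon^{0.95}M(y),\qquad0\le t\le1.\tag{3.3}$$

(b) Only $\ell^C$ paths can occur in (a). Fix one, and let $\Omega_v\subset\Omega$ be the set where it satisfies (3.3). Its speed is at most $C$. Hence $M(y)$ and $M(y+\tilde v_t)$ are comparable, and
$$\varphi(y)^2\le2\varphi(y+\tilde v_1)^2+C\int_0^1|\nabla\varphi(y+\tilde v_t)|^2dt .$$
Multiply by $M$, integrate over $\Omega_v$, and substitute $z=y+\tilde v_t$. By (3.3),
$$\int_{\Omega_v}M\varphi^2d\nu_B\le2e^{-\varepsilon^{-0.05}}\int\varphi^2d\nu_B+Ce^{(\Gamma+2\delta)/\varepsilon}\int|\nabla\varphi(z)|^2\Big[\int_0^1M(z)e^{-ctM(z)}dt\Big]\nu_B(dz).$$
The bracket is bounded. Summing over $v$ completes the proof. ∎

## 4. Representation by polymers

Let $\chi_j(y)$ be the indicator that $Q_j$ contains no large site. Define $b_j$ by
$$e^{p-V_j/\varepsilon}=\chi_j+b_j .$$
By (3.2), $b_j>0$ everywhere, and $p/2\le b_j\le2p$ where $\chi_j=1$. Thus $\nu$ is the $y$-marginal of the probability measure
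$$\mathbb P(J,dy)\propto e^{-|y|^2/2\varepsilon}\prod_{j\in J}b_j\prod_{j\notin J}\chi_j\,dy,\qquad J\subset T_L .$$
Given $y$, the events $\{j\in J\}$ are independent, with probabilities $b_j/(\chi_j+b_j)$. The last product says precisely that $Q_i\subset J$ for every large site $i$.

Say that $j$ and $k$ are adjacent if $Q_j\cap Q_k\ne\emptyset$. A *polymer* $\gamma$ consists of

- a nonempty connected set $J$, with *support* $X=\bigcup_{j\in J}Q_j$;
- a box $I=\prod_{i\in X}I_i$, where each $I_i$ is $[-\eta,\eta]$, $(\eta,\infty)$ or $(-\infty,-\eta)$. The last two choices are allowed only if $Q_i\subset J$.

Put $z_0=\int_{-\eta}^\eta e^{-t^2/2\varepsilon}dt$, and let $\pi$ have density $e^{-t^2/2\varepsilon}/z_0$ on $[-\eta,\eta]$. Define a weight $w_\gamma$ and a probability measure $\nu_\gamma$ on $\mathbb R^X$ by
$$w_\gamma\,\nu_\gamma(dy)=z_0^{-|X|}\,1_I(y)\,e^{-|y|^2/2\varepsilon}\prod_{j\in J}b_j\,dy .$$
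Splitting $J$ into components gives the following description of $\mathbb P$. First choose a family of polymers with disjoint supports, with probability proportional to $\prod w_\gamma$. Then sample independently from $\nu_\gamma$ on each support, and from $\pi$ at each uncovered site.

**Lemma 4.1.**

1. *For every $j$, $\ \sum_{\gamma:\,j\in X}|X|^3w_\gamma\int(1+|y_j|)\,d\nu_\gamma\le\varepsilon^{1/8}$.*
2. *$w_\gamma\ge\exp(-\varepsilon^{-2}|X|)$.*
3. *For bounded Lipschitz $\varphi$, $\ \operatorname{Ent}_{\nu_\gamma}(\varphi^2)\le4\int|\nabla\varphi|^2d\nu_\gamma+\varepsilon^{-5}|X|\int\varphi^2d\nu_\gamma$.*

*Proof.* Write $J=J_0\cup J_1$, where on $I$ we have $\chi_j=1$ for $j\in J_0$ and $\chi_j=0$ for $j\in J_1$.

(a) Put $X_1=\bigcup_{k\in J_1}Q_k$ and $y'=y1_{X_1}$. For $k\notin J_1$, the value $V_k(y')$ satisfies (3.2), and it vanishes unless $Q_k$ meets $X_1$. Hence
$$e^{-|y'|^2/2\varepsilon}\prod_{k\in J_1}b_k\le e^{-G(y')/\varepsilon+2pq|X_1|}\le e^{-c|y'|^2/\varepsilon+|X_1|}.$$
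If there are $N$ large sites, then $|J_1|\le qN$ and $|X_1|\le q^2N$. Since $z_0\ge c\sqrt\varepsilon$ and $\eta^2/\varepsilon=\varepsilon^{-1/5}$, integration gives
$$w_\gamma\int(1+|y_j|)\,d\nu_\gamma\le2(2p)^{|J_0|}\big(C^{q^2}e^{-c\varepsilon^{-1/5}}\big)^N\le2(2p)^{|J|}.$$
The adjacency graph has degree at most $2^dq$, and large sites belong to $J$. So at most $q(Cq)^k$ polymers have $|J|=k$ and $j\in X$. As $|X|\le qk$, summing over $k$ proves (1).

(b) Extend $y\in I$ by zero. The density of $w_\gamma\nu_\gamma$ on $I$ is $z_0^{-|X|}e^{-G/\varepsilon-\Psi_0}$, where
$$\Psi_0=-p|J|-\sum_{j\notin J}V_j/\varepsilon-\sum_{j\in J_0}\log\big(1-e^{V_j/\varepsilon-p}\big).$$
By (3.2), $|\Psi_0|\le\ell^C|X|$ and $|\partial_i\Psi_0|\le Cq/(p\varepsilon)$. The set $I\cap[-1,1]^X$ has volume at least $\eta^{|X|}$, and $G\le\ell^C|X|$ on it. This proves (2).

(c) There is $\psi\in C_0^\infty(\mathbb R)$, with $\psi(0)=0$, such that $H_1(x)=H(x)-\sum_k\psi(x_k)$ has Hessian at least $\mathrm{Id}$. Indeed, take $-Ct^2$ with $C$ large, multiplied by a sufficiently dilated cutoff function.

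Let $\pi_1\propto1_Ie^{-H_1(Sy)/\varepsilon}dy$. Its potential has Hessian at least $\mathrm{Id}$ on the convex set $I$. The Bakry–Émery criterion therefore gives $\operatorname{Ent}_{\pi_1}(f^2)\le2\int|\nabla f|^2d\pi_1$.

We have $d\nu_\gamma=e^{-\Psi}d\pi_1$, where $\Psi$ is $\Psi_0+\sum_k\psi((Sy)_k)/\varepsilon$ plus a normalizing constant. Thus $|\Psi|\le\varepsilon^{-2}|X|$ and $|\partial_i\Psi|\le\varepsilon^{-2}$. Taking $f=\varphi e^{-\Psi/2}$, we get
$$\operatorname{Ent}_{\nu_\gamma}(\varphi^2)\le4\int|\nabla\varphi|^2d\nu_\gamma+\int\big(|\nabla\Psi|^2+\Psi\big)\varphi^2d\nu_\gamma ,$$
which proves (3). ∎

## 5. Logarithmic Sobolev inequality. Proof of Theorem 1.1

Let $X_j$ be the support of the polymer covering $j$. If $j$ is uncovered, let $X_j=\{j\}$. To *erase at $j$* means to delete this polymer, if there is one, and to replace the spins in $X_j$ by fresh independent samples from $\pi$. Denote the resulting spins by $y^j$.

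Fix a bounded smooth $g$ with bounded gradient, and put
$$\Delta_j=g(y)-g(y^j),\qquad a_j=\mathbb E\big[(1+|y_j|)\Delta_j^2\big]<\infty,\qquad D_\nu(g)=\int|\nabla g|^2d\nu .$$

**Proposition 5.1.** $\ \operatorname{Ent}_\nu(g^2)\le\varepsilon^{-7}\big(D_\nu(g)+\sum_ja_j\big)$.

*Proof.* Define
$$K_{ji}=2\sum_{\gamma:\,i,j\in X}|X|^2w_\gamma .$$
This matrix is symmetric, and its row sums are at most $1/2$ by Lemma 4.1(1). In the rest of the proof we regard an uncovered site $j$ as a trivial polymer, with $X=\{j\}$, $w_\gamma=1$ and $\nu_\gamma=\pi$. Trivial polymers do not enter $K$. Parts (2) and (3) of Lemma 4.1 hold for them too.

(a) Fix $\Lambda_0\subset T_L$ and freeze the spins outside it. For $\Lambda\subset\Lambda_0$, let $\mathbb P_\Lambda$ be the polymer model on $\Lambda_0$ in which nontrivial supports must lie in $\Lambda$. Let $Z_\Lambda$ be its normalizing constant, and put $\|g\|_\Lambda=(\mathbb E_\Lambda g^2)^{1/2}$. The measure $Z_\Lambda\mathbb P_\Lambda$ increases with $\Lambda$.

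For $j\in\Lambda$, the polymer at $j$ equals $\gamma$ with probability
$$\alpha_\gamma=w_\gamma Z_{\Lambda\setminus X}/Z_\Lambda,\qquad j\in X\subset\Lambda .$$
Lemma 4.1(1) gives $Z_\Lambda\le2Z_{\Lambda\setminus j}$. Together with part (2), this implies
$$\log(1/\alpha_\gamma)\le2\varepsilon^{-2}|X|.\tag{5.1}$$
Define
$$F_\gamma(\xi)=\big(\mathbb E_{\Lambda\setminus X}\,g(\xi,y_{X^c})^2\big)^{1/2}\quad(\xi\in\mathbb R^X),\qquad\zeta_j=\max_{j\in\Lambda\subset\Lambda_0}\frac{Z_\Lambda}{Z_{\Lambda_0}}\big(\|g\|_\Lambda-\|g\|_{\Lambda\setminus j}\big)^2 .$$
We claim that
$$\frac{Z_\Lambda}{Z_{\Lambda_0}}\,\alpha_\gamma\int\big(F_\gamma-\|g\|_{\Lambda\setminus j}\big)^2d\nu_\gamma\le2\,\mathbb E_{\Lambda_0}\big[\Delta_j^2;\ \gamma\text{ is at }j\big]+2w_\gamma|X|\sum_{i\in X\setminus j}\zeta_i.\tag{5.2}$$
To see this, insert $\|g\|_{\Lambda\setminus X}$ in the difference. The triangle inequality in $L^2(\mathbb P_{\Lambda\setminus X})$ gives
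$$\big(F_\gamma(\xi)-\|g\|_{\Lambda\setminus X}\big)^2\le\mathbb E_{\Lambda\setminus X}\big(g(\xi,y_{X^c})-g(y)\big)^2 .$$
Under $\mathbb P_{\Lambda\setminus X}$ the spins in $X$ are independent samples from $\pi$. So this bound and the monotonicity of $Z_\Lambda\mathbb P_\Lambda$ give the first term of (5.2). For the second, pass from $\Lambda\setminus j$ to $\Lambda\setminus X$ one site at a time and use the Cauchy–Schwarz inequality. Each intermediate set has normalizing constant at least $Z_{\Lambda\setminus X}$. This proves (5.2).

Since $\|g\|_\Lambda^2=\sum_\gamma\alpha_\gamma\int F_\gamma^2d\nu_\gamma$, the triangle inequality also gives
$$\big(\|g\|_\Lambda-\|g\|_{\Lambda\setminus j}\big)^2\le\sum_\gamma\alpha_\gamma\int\big(F_\gamma-\|g\|_{\Lambda\setminus j}\big)^2d\nu_\gamma .$$
Put $a_j^0=\mathbb E_{\Lambda_0}\Delta_j^2$, and extend $a^0$ and $\zeta$ by zero outside $\Lambda_0$. Summing (5.2) over $\gamma$, we get $\zeta\le2a^0+K\zeta$ coordinatewise. Hence
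$$\zeta\le2(\mathrm{Id}-K)^{-1}a^0.\tag{5.3}$$

(b) Visit the sites in a fixed order. When $j$ is reached and is still unrevealed, reveal the polymer at $j$ together with its spins. If $\Lambda_0$ is the unrevealed set just before this step, the conditional law of the rest is $\mathbb P_{\Lambda_0}$.

By the chain rule, $\operatorname{Ent}_\nu(g^2)$ is the sum over the steps of the expected values of $\operatorname{Ent}(F^2)$. Here $F=(F_\gamma)$ is the function from (a) with $\Lambda=\Lambda_0$. It lives on the disjoint union of the spaces $\mathbb R^X$, with the measure $\sum\alpha_\gamma\nu_\gamma$.

Put $\varphi=F-\|g\|_{\Lambda_0\setminus j}$. Rothaus' lemma [16; Lemma 5.1.4] states that $\operatorname{Ent}((\varphi+a)^2)\le\operatorname{Ent}(\varphi^2)+2\int\varphi^2$ for every constant $a$. Also, because $\alpha_\gamma\int\varphi^2d\nu_\gamma\le\int\varphi^2$,
$$\operatorname{Ent}(\varphi^2)\le\sum_\gamma\alpha_\gamma\Big[\operatorname{Ent}_{\nu_\gamma}(\varphi^2)+\log(1/\alpha_\gamma)\int\varphi^2d\nu_\gamma\Big].$$
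Finally, $|\nabla F_\gamma(\xi)|^2\le\mathbb E_{\Lambda_0\setminus X}|\nabla_Xg(\xi,y_{X^c})|^2$. By Lemma 4.1(3) and (5.1)–(5.3),
$$\operatorname{Ent}(F^2)\le C\varepsilon^{-5}\Big\{\mathbb E_{\Lambda_0}\sum_{i\in X_j}\big[(\partial_ig)^2+\Delta_i^2\big]+\big(K(\mathrm{Id}-K)^{-1}a^0\big)_j\Big\}.$$
We used here that erasing at any $i\in X_j$ is the same operation as erasing at $j$.

Now take expectations and sum over the steps. The revealed sets $X_j$ partition $T_L$. At each step, $\mathbb Ea_i^0\le a_i$. The column sums of $K(\mathrm{Id}-K)^{-1}$ are at most one. The assertion follows. ∎

**Proposition 5.2.** $\ \sum_ja_j\le e^{(\Gamma+4\delta)/\varepsilon}D_\nu(g)$.

*Proof.* (a) Erasing at $i$ maps the measure $(1+|y_i|)1_{\{\gamma\text{ covers }i\}}\mathbb P$ to
$$w_\gamma\int(1+|\xi_i|)\,\nu_\gamma(d\xi)\cdot1_{\{X\text{ is uncovered}\}}\mathbb P .$$
By Lemma 4.1(1),
$$\text{the image of }(1+|y_i|)1_{\{i\text{ covered}\}}\mathbb P\text{ is at most }\varepsilon^{1/8}\,\mathbb P.\tag{5.4}$$
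Erasing at $i$ preserves $1_{\{i\text{ uncovered}\}}\mathbb P$. Hence the image of $\mathbb P$ is at most $(1+\varepsilon^{1/8})\mathbb P$, and that of $(1+|y_i|)\mathbb P$ is at most $3\mathbb P$.

Fix $j$, and let $B$ and $B^+$ be as in Proposition 3.1. Let $y^*$ be obtained by erasing successively at all sites of $B^+$, and put $\varphi=g(y)-g(y^*)$. Whatever the order, and even with repetitions, this amounts to refreshing the spins in $X^*=\bigcup_{k\in B^+}X_k$.

Given $i\in B^+$, erase at $i$ first and telescope. Since $|B^+|\varepsilon^{1/8}\to0$, the preceding bounds give
$$\mathbb E\big[(1+|y_i|)\varphi^2\big]\le4|B^+|\sum_{k\in B^+}a_k,\qquad i\in B^+.\tag{5.5}$$

(b) On the event that $j$ is uncovered, use the Poincaré inequality $\operatorname{Var}_\pi(f)\le\varepsilon\int f'^2d\pi$. On its complement, construct $y^*$ by first erasing at $j$ and then erasing at all sites of $B^+$. Write $\Delta_j=\varphi+[g(y^*)-g(y^j)]$ and apply (5.4) to the bracket. This gives
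$$a_j\le4\varepsilon\,\mathbb E(\partial_jg)^2+2\,\mathbb E\big[(1+|y_j|)1_{\{j\text{ covered}\}}\varphi^2\big]+2\varepsilon^{1/8}\,\mathbb E\varphi^2.\tag{5.6}$$
If $j$ is covered, then $j\in Q_k$ for some $k\in J$. Either $\chi_k=1$, or $Q_k$ contains a large site. Therefore
$$(1+|y_j|)1_{\{j\text{ covered}\}}\le2\sum_{k\in Q_j}\chi_k1_{\{k\in J\}}+2\sum_{|i-j|\le2\ell}(1+|y_i|)1_{\{|y_i|>\eta\}}.\tag{5.7}$$

(c) The set $X^*$ is the smallest set which contains $B^+$ and contains every $Q_k$, $k\in J$, that it meets. Any $Q_k$ meeting $B$ lies in $B^+$, so these $Q_k$ do not affect $X^*$.

Realize the fresh spins as the restriction to $X^*$ of an independent family of samples from $\pi$. Let $\mathcal F$ be generated by this family, by $y_{B^c}$, and by the events $\{k\in J\}$ with $Q_k\cap B=\emptyset$. Then $y^*$ is $\mathcal F$-measurable, and the conditional law of $y_B$ given $\mathcal F$ is $\nu_B$.

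This has two consequences. First, for $k\in Q_j$, the event $\{k\in J\}$ is independent of $\varphi$ given $y$. Hence
$$\mathbb E\big[\chi_k1_{\{k\in J\}}\varphi^2\big]\le2p\,\mathbb E\varphi^2 .$$
Second, given $\mathcal F$ we have $\nabla_B\varphi=\nabla_Bg$, and Proposition 3.1 applies to each term of the second sum in (5.7).

Combining these facts with (5.5)–(5.7), we obtain
$$a_j\le\ell^Ce^{(\Gamma+3\delta)/\varepsilon}\,\mathbb E|\nabla_Bg|^2+\ell^C\varepsilon^{1/8}\sum_{k\in B^+}a_k .$$
Sum over $j$. Each site lies in at most $\ell^C$ of the balls $B^+$. So for small $\varepsilon$ the last terms add up to at most $\frac12\sum_ka_k$, and can be absorbed on the left. ∎

*Proof of Theorem 1.1.* Finiteness of $\Gamma$ was shown in Lemma 2.2. Apply Propositions 5.1 and 5.2 to $g(y)=f(Sy)$. By (3.1), $\sigma(U_L^\varepsilon)\ge e^{-(\Gamma+5\delta)/\varepsilon}$ for small $\varepsilon$, uniformly in $L\ge L_0$. Replace $\delta$ by $\delta/5$. ∎

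## 6. The quartic model. Proof of Theorem 1.2 and some remarks

We return to the coordinates of (1.3). The derivative $u'$ is negative on $(-\infty,m_-)\cup(m_0,m_+)$ and positive on $(m_-,m_0)\cup(m_+,\infty)$. Thus truncating the spins to $[m_-,m_+]$ does not increase the energy.

Write $E(z)=H(z)-H(\mathbf m_-)$. If $x,z\ge\mathbf m_-$ and $z-\mathbf m_-$ has finite support, then comparison bond by bond gives
$$H(x\vee z)-H(x)\le E(z)-E(x\wedge z).\tag{6.1}$$

*Proof of Theorem 1.2.* Since $u''(m_-)>0$, we have $E(z)\ge c|z-\mathbf m_-|^2$ when $|z-\mathbf m_-|$ is small. Hence $\Gamma_h>0$.

(a) *We show that $\Gamma=\Gamma_h$.* Let $a>\Gamma_h$. Choose $z_t=\mathbf m_-+v_t$, with values in $[m_-,m_+]$, such that $E(z_t)\le a$ and $E(z_1)<0$. The function
$$e(t)=\min\{E(w):\mathbf m_-\le w\le z_t\}$$
is continuous, with $e(0)=0>e(1)$. For small $\theta>0$, stop the path when $e$ first equals $-\theta$, and reparametrize it by $[0,1]$. Among the minimizers at $t=1$, let $w$ have the least value of $\sum_i(w_i-m_-)$.

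Let $x$ be bounded, with $\Gamma(x)>a+\theta$. Then $x$ is a critical point, that is, $u'(x_i)=\kappa\sum_{k\sim i}(x_k-x_i)$ for all $i$. It follows that
$$u'(\inf x)\ge0\ge u'(\sup x).\tag{6.2}$$
In particular, $m_-\le x_i\le m_+$ for all $i$. By (6.1) and the choice of $w$, we have $H(x\vee w)\le H(x)$, with strict inequality unless $x\ge w$.

Join $x$ to $x\vee w$ as follows. Run $x\vee z_t$ from $t=0$ to $t=1$, and then run $x\vee w\vee z_t$ back from $t=1$ to $t=0$. By (6.1) and $e(t)\ge-\theta$, the energy never exceeds $H(x)+a+\theta$. Since $\Gamma(x)>a+\theta$, we must have $x\ge w$. The same holds for every translate of $w$, so $\inf x\ge\max w$.

Choose a site $i$ where $w$ is maximal and some neighbor has a smaller value. Decreasing $w_i$ cannot decrease $E$. Hence
$$u'(w_i)\le\kappa\sum_{k\sim i}(w_k-w_i)<0,$$
and so $\max w>m_0$. Now (6.2) forces $x=\mathbf m_+$. Thus $\Gamma\le a+\theta$, and consequently $\Gamma=\Gamma_h$.

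(b) *Dependence on $h$.* In terms of $v=z-\mathbf m_-$, the relative energy is
$$E_h(v)=\sum_i\Big[\frac{3m_-^2-1}2v_i^2+m_-v_i^3+\frac14v_i^4\Big]+\frac\kappa2\sum_{\langle ij\rangle}(v_i-v_j)^2 .$$
The derivative of the bracket with respect to $m_-$ is $v_i^2(3m_-+v_i)$. The three roots of $u'$ have sum zero. So for $0\le v_i\le m_+-m_-$ we have $3m_-+v_i\le m_--m_0<0$. Also $dm_-/dh>0$.

Therefore, for such $v$ and for $h'>h$ close to $h$,
$$E_{h'}(v)\le E_h(v)-c(h'-h)|v|^2 ,\tag{6.3}$$
locally uniformly in $h$. In particular, $\Gamma_h$ is non-increasing.

(c) *The barrier on a large torus.* Let $h$ be a point of right continuity, and let $0<a<\Gamma_h$. Choose $h'>h$ such that (6.3) holds and $\Gamma_{h'}>a$. We claim that, for large $L$, the configurations $\mathbf m_-$ and $\mathbf m_+$ lie in different components of $\{E<a\}\subset\mathbb R^{T_L}$.

Suppose not. After truncation, they are joined by a curve with $0\le v_t\le m_+-m_-$ and $E_h(v_t)<a$. Stop it when $|v_t|^2$ first equals $N:=(a+1)/(c(h'-h))$, which happens if $L$ is large. By (6.3), $E_{h'}\le a$ along the curve, and $E_{h'}\le-1$ at its end.

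On every line parallel to the first axis, rearrange the values of $v_t$ in decreasing order at the positions $0,1,-1,2,-2,\dots$. Do the same for the other axes in turn. These operations are continuous and preserve the one-site sums. They do not increase the gradient energy, by the classical rearrangement inequalities for a cycle and for two parallel sequences.

In each direction, each of the two outermost layers now contributes at most $N/(L-1)$ to $|v_t|^2$. Indeed, this is true after the rearrangement in that direction, and the other rearrangements preserve the sums over these layers.

Cut the torus between the outermost layers and extend $v_t$ by zero to $\mathbb Z^d$. This raises the energy by at most $\kappa dN/(L-1)$. For large $L$ we have obtained a path which lowers $E_{h'}$ and has height less than $\Gamma_{h'}$. This contradiction proves the claim.

(d) *The upper bound.* Fix such an $L$, and let $\mathcal C$ be the component containing $\mathbf m_-$. It is bounded. For $0<\theta<a/3$, put $f=1_{\mathcal C}\,\psi(E)$, where $\psi$ is smooth, equals $1$ below $a-2\theta$, and vanishes above $a-\theta$.

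The measure concentrates at $\mathbf m_+$ as $\varepsilon\to0$, so the probability of $\{f=0\}$ tends to one. With $Z_\varepsilon=\int e^{-E/\varepsilon}dx$, we get
$$\operatorname{Var}(f)\ge c_Le^{-\theta/\varepsilon}/Z_\varepsilon,\qquad D(f)\le C_Le^{-(a-2\theta)/\varepsilon}/Z_\varepsilon ,$$
where the constants do not depend on $\varepsilon$. Hence $\limsup_{\varepsilon\to0}\varepsilon\log\lambda_1(U_L^\varepsilon)\le-a$. Taking $a>\Gamma_h-\delta$ and $L=L_0$ gives the upper bound of the theorem. The lower bound follows from (a) and Theorem 1.1. ∎

**Remark 6.1.** Theorem 1.1 cannot be made uniform over all domains and boundary conditions. Take (1.3) with $d\ge3$ and $2(d-2)\kappa<1$. Let $\Lambda$ be a square in a coordinate plane. Set the boundary spins equal to $0$ in this plane, and to $-h/(2(d-2)\kappa)$ outside it. The boundary cancels the field, and what remains is a two-dimensional quartic ferromagnet with a symmetric double well. For small $\varepsilon$ this model is in its coexistence region, where the spectral gap tends to zero as $\Lambda$ grows (see [17]). So no criterion whose conclusion is uniform in the domain and the boundary condition can yield Theorem 1.1.

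**Remark 6.2.** The upper bound in Theorem 1.2 concerns the infimum over $L$, and is obtained on a torus whose size does not depend on $\varepsilon$. We do not claim a matching upper bound for the infinite-volume measure itself, or for general Hamiltonians satisfying (H1) and (H2). The case $h=0$ has two ground states and is not covered.
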